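\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={16cm,22cm}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{conjecture}{Conjecture}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kR}{\kappa_{\mathrm{RPCA}}}
\newcommand{\kM}{\kappa_{\mathrm{MC}}}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\rank}{rank}

\title{The rate of divergence in ill-posed\\ Robust PCA and matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (PCA) and low-rank matrix completion can fail to have a solution, in which case the residual approaches its infimum only as the components diverge (Tanner, Thompson and Vary, 2019). We ask how fast they must diverge. If residual $\delta$ requires components of size $\delta^{-\kappa}$, how large can $\kappa$ be at rank $r$ with $s$ corrupted or missing entries? The standard examples have $\kappa=1$. We show that the worst exponent is bounded independently of the matrix size. For both problems it is $\Theta(\sqrt s)$ at rank one and $2^{\Theta(\sqrt s)}$ at every fixed higher rank. For matrix completion we also find the dependence on the rank: the logarithm of the worst exponent is $\rho^{1+o(1)}\sqrt s$, where $\rho=\min(r,\sqrt s)$. The effect is present at low accuracy. There are $0/1$ completion problems of rank two and infimum zero for which a relative residual of one percent forces entries doubly exponential in the matrix size.
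\end{abstract}

\section{Introduction}

Robust PCA and matrix completion fit a low-rank matrix to data in which some entries are corrupted or missing. Since the fit is unconstrained at those entries, a minimizing sequence can escape to infinity while its residual converges. Tanner, Thompson and Vary \cite{TTV} proved that this happens for a wide range of ranks and sparsities, and observed it in eight non-convex algorithms. The practical cost depends on the rate of escape. If halving the residual only doubles the low-rank component, a moderate bound on that component loses little. In this paper we determine the worst possible rate; see Theorems \ref{thm:fixed} and \ref{thm:all}. From rank two on, it is so fast that even a rough fit can require numbers with exponentially many digits.

\subsection{Prior work}

Let $\LS(r,s)$ be the set of real matrices $L+S$ of a given size with $\rank L\le r$ and $\|S\|_0\le s$. Robust PCA \cite{CLMW,CSPW} and matrix completion \cite{CR} have the non-convex formulations
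\begin{equation}\label{eq:problems}
\min_{X\in\LS(r,s)}\|X-M\|_F
\qquad\text{and}\qquad
\min_{\rank L\le r}\|P_\Omega(L-M)\|_F,
\end{equation}
where $P_\Omega$ retains the observed entries and $|\Omega^c|\le s$.

Gillis and Glineur \cite{GG} note that the second minimum need not be attained. In \cite{TTV} it is shown that $\LS(r,s)$ is not closed for $n\times n$ matrices when $r,s\ge1$ and $n\ge(r+1)(s+2)$, in analogy with tensor rank \cite{dSL}. The sequences constructed there reach residual $O(\epsilon)$ with components of size $O(1/\epsilon)$. Razin and Cohen \cite{RC} find the same inverse proportionality in a $2\times2$ completion problem. Closedness can be restored by imposing incoherence \cite{TV}. Bounds on the size of the solution are also built into hardness results \cite{HMRW} and approximation guarantees \cite{BRW}.

Effective \L ojasiewicz inequalities \cite{BM} bound exponents of this kind by an exponential in the number of variables, which grows with the matrix size. We know of no earlier study of the worst exponent for either problem in \eqref{eq:problems}.

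Forcing large numbers by repeated squaring is classical. It appears in Khachiyan's semidefinite program, see \cite{PT}, and in point configurations \cite{GPS}. Shitov \cite{Shitov} encodes arbitrary polynomial systems in completion problems of rank three, so \emph{exact} completions can be doubly exponentially large. A rate of divergence requires control of all \emph{approximate} completions, in which small errors are multiplied by the large entries. Robust PCA adds the difficulty that $S$ can be moved to erase constraints.

\subsection{Main contribution}

Write $\|\cdot\|_\infty$ for the largest absolute value of an entry. We say that $L$ \emph{$\delta$-fits} a partially observed matrix $M$ if $\|P_\Omega(L-M)\|_\infty\le\delta$. For a completion problem let
\[
E(\delta)=\inf\{\|L\|_\infty:\ \rank L\le r,\ \|P_\Omega(L-M)\|_\infty\le\delta\},
\]
and for a Robust PCA problem let
\[
E(\delta)=\inf\{\|L\|_\infty:\ \rank L\le r,\ \|S\|_0\le s,\ \|M-L-S\|_\infty\le\delta\}.
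\]
A problem is \emph{approximable} if $E(\delta)$ is finite for all $\delta>0$, that is, if its infimum in \eqref{eq:problems} is zero. Its \emph{divergence exponent} is then
\[
\kappa=\limsup_{\delta\to0}\frac{\log(1+E(\delta))}{\log(1/\delta)}.
\]
The exponent does not depend on the choice of norms, or on whether we measure $L$ or $S$. Let $\kR(r,s)$ and $\kM(r,s)$ be its suprema over approximable problems \emph{of all sizes}. These also control problems with a positive infimum; see Corollary \ref{cor:reg}. Logarithms are to base two, and $c,C,s_0$ denote positive absolute constants.

\begin{theorem}[Fixed rank]\label{thm:fixed}
Let $s\ge s_0$. At rank one,
\[
c\sqrt s\ \le\ \kR(1,s)\ \le\ \kM(1,s)=\Big\lfloor\frac{\sqrt{8s+1}-1}{2}\Big\rfloor .
\]
At every rank $r\ge2$,
\[
2^{c\sqrt s}\ \le\ \kR(r,s)\ \le\ \kM(r,s)\ \le\ r^{Cr\sqrt s}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:compare} and Theorems \ref{thm:rpca}, \ref{thm:upper} and \ref{thm:one}.
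\end{proof}

\begin{theorem}[All ranks]\label{thm:all}
Let $r\ge2$, $s\ge s_0$ and $\rho=\min(r,\sqrt s)$. Then
\[
2^{-C\sqrt{\log\rho}}\,\rho\sqrt s\ \le\ \log\kM(r,s)\ \le\ C(\log\rho)\,\rho\sqrt s .
\]
\end{theorem}
\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:large}.
\end{proof}

\begin{theorem}[Constant accuracy]\label{thm:constant}
\leavevmode
\begin{enumerate}
\item[(a)] For every $T\ge1$ there is a partially observed $0/1$ matrix $M$ of size $5T\times(4T+2)$, approximable at rank two, such that
\[
\rank L\le2,\quad \|P_\Omega(L-M)\|_F\le0.01\,\|P_\Omega M\|_F
\quad\Longrightarrow\quad \|L\|_\infty\ge2^{2^{T/2}}.
\]
\item[(b)] For $s\ge s_0$ and $n=\lceil2\sqrt s\rceil$ there is an $n\times n$ matrix $M$ in the closure of $\LS(2,s)$, with entries in $\{0,1,\dots,n^4\}$, such that
\[
\rank L\le2,\quad\|S\|_0\le s,\quad\|M-L-S\|_\infty\le\tfrac1{20}
\quad\Longrightarrow\quad \|L\|_\infty\ge2^{2^{cn}}.
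\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:approx} and Theorems \ref{thm:ladder} and \ref{thm:rpca}.
\end{proof}

\subsubsection{Simple example with exponent greater than one}\label{sec:example}

Let the \emph{staircase} $A_T$ be the $T\times T$ identity matrix with the entries below the diagonal missing. It is approximable at rank one by $L_{kl}=\epsilon^{l-k}$. For $T=3$,
\[
A_3=\begin{pmatrix}1&0&0\\ *&1&0\\ *&*&1\end{pmatrix},
\qquad
L=\begin{pmatrix}1&\epsilon&\epsilon^2\\ \epsilon^{-1}&1&\epsilon\\ \epsilon^{-2}&\epsilon^{-1}&1\end{pmatrix}.
\]
Conversely, if $L=uv^\top$ $\delta$-fits $A_T$ with $\delta<1$, then $|u_{k+1}/u_k|=|L_{k+1,k+1}/L_{k,k+1}|\ge(1-\delta)/\delta$. Hence
\begin{equation}\label{eq:stair}
|L_{T1}|\ge(1-\delta)^T\,\delta^{-(T-1)},
\end{equation}
and the exponent is $T-1$. Each step of the staircase adds one to the exponent. At rank two a step can double it, because
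\[
\det\begin{pmatrix}1&1&1\\ 0&\beta&1\\ \alpha&\gamma&0\end{pmatrix}=\alpha(1-\beta)-\gamma
\]
vanishes only if $|\gamma|$ is about $|\alpha\beta|$ when $\beta$ is large.

\subsection{Connection with matrix rigidity}

The set $\LS(r,s)$ consists of the matrices whose rigidity \cite{Valiant} at rank $r$ is at most $s$. Rigidity is not lower semicontinuous \cite{KLPS}, and passing to the closure gives border rigidity \cite{GHIL}. The divergence exponent plays the role for border rigidity that the order of approximation \cite{LL} plays for the border rank of tensors. In this language, Theorem \ref{thm:constant}(b) gives an integer matrix of border rigidity at most $s$ at rank two, with a fixed neighbourhood in which no $s$ changes reach rank two unless one of them is doubly exponentially large.

Section \ref{sec:main} contains the proofs, and Section \ref{sec:alg} draws consequences for algorithms.

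\section{Main result}\label{sec:main}

We first build a rank-two counterpart of the staircase. The \emph{ladder} $B_T$ has two common columns $x,y$ and $T$ levels. Level $k$ has five rows $o_k,a_k,b_k,z_k,w_k$ and four columns $p_k,q_k,c_k,d_k$, with entries
\begin{equation}\label{eq:level}
\begin{array}{c|cc|cccc}
 &x&y&p_k&q_k&c_k&d_k\\ \hline
o_k&1&1&0&0&1&1\\
a_k&*&0&1&0&*&1\\
b_k&0&*&0&1&1&*\\
z_k&*&*&1&*&0&*\\
w_k&*&*&*&1&*&0
\end{array}
\end{equation}
For every pair of levels $k<l$ we also observe zeros at
\begin{equation}\label{eq:cross}
(z_k,p_l),\quad(z_k,q_l),\quad(w_k,p_l),\quad(w_k,q_l),\quad(a_l,q_k),\quad(b_l,p_k).
\end{equation}
All other entries are missing. The \emph{band} of $B_T$ consists of the observed entries in \eqref{eq:level} and those in \eqref{eq:cross} with $l=k+1$. Deleting any level of $B_T$ leaves $B_{T-1}$. The same holds for $A_T$, whose level $k$ is its $k$th row and column.

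\begin{lemma}\label{lem:approx}
$B_T$ is approximable at rank two.
\end{lemma}
\begin{proof}
For $0<\epsilon<1$ let $\lambda_1=1/\epsilon$ and $\lambda_{k+1}=\lambda_k^2/\epsilon$. Assign the vectors $x=(1,0)$, $y=(0,1)$ and, with $\lambda=\lambda_k$,
\begin{equation}\label{eq:model}
\begin{gathered}
o_k=(1,1),\quad a_k=(\lambda,0),\quad b_k=(0,\lambda),\quad z_k=(\lambda,\lambda-\lambda^2),\quad w_k=(\lambda-\lambda^2,\lambda),\\
p_k=(\lambda^{-1},0),\quad q_k=(0,\lambda^{-1}),\quad c_k=(1-\lambda^{-1},\lambda^{-1}),\quad d_k=(\lambda^{-1},1-\lambda^{-1}).
\end{gathered}
\end{equation}
Consider the matrix of inner products. Its error is $1/\lambda_k\le\epsilon$ at $(o_k,p_k)$ and $(o_k,q_k)$, and at most $\lambda_k^2/\lambda_l\le\epsilon$ at the first four positions in \eqref{eq:cross}. It is exact at all other observed entries.
\end{proof}

Every approximate completion grows in the same way. In the next lemma, row names denote the rows of $L$, so that $a_k(x)$ is the entry of $L$ in row $a_k$ and column $x$.

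\begin{lemma}[Squaring]\label{lem:square}
Let $0<\delta\le1/20$, and let $L$ of rank at most two $\delta$-fit the band of $B_T$. Put $\alpha_k=|a_k(x)|$ and $\beta_k=|b_k(y)|$. Then
\[
\min(\alpha_k,\beta_k)\ge\frac1{3\delta}
\qquad\text{and}\qquad
\min(\alpha_{k+1},\beta_{k+1})\ge\alpha_k\beta_k .
\]
\end{lemma}
\begin{proof}
The block of $L$ in rows $a_k,b_k$ and columns $p_k,q_k$ is entrywise within $\delta$ of the identity. So every vector $f$ in the row space can be written as $f=\sigma a_k+\tau b_k$, and both $|\sigma-f(p_k)|$ and $|\tau-f(q_k)|$ are at most $\delta(|\sigma|+|\tau|)$. With $F=\max(|f(p_k)|,|f(q_k)|)$, this gives $\max(|\sigma|,|\tau|)\le F/(1-2\delta)$, and therefore
\begin{equation}\label{eq:expand}
|\sigma|,|\tau|\le2F,\qquad |\sigma-f(p_k)|,\ |\tau-f(q_k)|\le3\delta F .
\end{equation}
Take $f=o_k$, for which $F\le\delta$. Column $x$ gives $1-\delta\le2\delta\alpha_k+2\delta^2$, so $\alpha_k\ge1/(3\delta)>6$. Column $y$ gives the same bound for $\beta_k$.

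Now drop the index $k$ and use primes for level $k+1$. By \eqref{eq:cross} and \eqref{eq:expand},
\begin{equation}\label{eq:z}
z=\sigma a'+\tau b',\qquad |\sigma|,|\tau|\le2\delta .
\end{equation}
Let $f=\sigma a'=z-\tau b'$. The first expression gives $|f(q)|\le2\delta^2$ and the second gives $|f(p)-1|\le\delta+2\delta^2$. By \eqref{eq:expand}, $f=\sigma_1a+\tau_1b$ with $|\sigma_1-1|\le5\delta$ and $|\tau_1|\le4\delta$. Reading $z=\sigma_1a+\tau_1b+\tau b'$ in column $x$, we get
\[
|z(x)|\ge0.75\,\alpha-6\delta^2\ge0.7\,\alpha .
\]
The minor in rows $o,b,z$ and columns $x,y,c$ vanishes, so
\[
z(y)\big[o(x)b(c)-o(c)b(x)\big]
=z(x)\big[o(y)b(c)-o(c)b(y)\big]+z(c)\big[o(x)b(y)-o(y)b(x)\big].
\]
In absolute value, the first bracket is at most $1.2$, the second is at least $0.95\beta-1.05^2\ge0.7\beta$, and the last term is at most $0.06\beta\le0.01\alpha\beta$. Thus
\[
|z(y)|\ge\frac{0.49-0.01}{1.2}\,\alpha\beta=0.4\,\alpha\beta .
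\]
On the other hand, \eqref{eq:z} gives $|z(y)|\le2\delta^2+2\delta\beta'\le0.4\,\beta'$. Hence $\beta'\ge\alpha\beta$. The ladder is invariant under the simultaneous exchanges $x\leftrightarrow y$, $p\leftrightarrow q$, $c\leftrightarrow d$, $a\leftrightarrow b$, $z\leftrightarrow w$, so also $\alpha'\ge\alpha\beta$.
\end{proof}

\begin{theorem}\label{thm:ladder}
Let $\rank L\le2$. If $L$ $\delta$-fits $B_T$ with $0<\delta\le1/20$, then
\begin{equation}\label{eq:ladder}
\|L\|_\infty\ge(3\delta)^{-2^{T-1}} .
\end{equation}
If $\|P_\Omega(L-B_T)\|_F\le0.01\|P_\Omega B_T\|_F$, then $\|L\|_\infty\ge2^{2^{T/2}}$.
\end{theorem}
\begin{proof}
Iterating Lemma \ref{lem:square} gives \eqref{eq:ladder}. Each level contains ten ones, so $\|P_\Omega B_T\|_F^2=10T$. Under the second hypothesis, at most $400\cdot10^{-4}\cdot10T<T/2$ observed entries have error above $1/20$. For each of them delete the level containing its row. What remains of $L$ fits some $B_{T'}$ with $T'\ge T/2$ to within $1/20$. By \eqref{eq:ladder}, $\|L\|_\infty\ge6^{2^{T'-1}}\ge2^{2^{T/2}}$.
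\end{proof}

\subsection{Unknown support}

We next compare the two problems, and then transfer the lower bounds to Robust PCA.

\begin{lemma}\label{lem:compare}
We have $\kR(r,s)\le\kM(r,s)$, and both are nondecreasing in $r$.
\end{lemma}
\begin{proof}
The function $E$ of a Robust PCA problem is the minimum of the functions $E$ of finitely many completion problems, one for each support of $S$. If the Robust PCA problem is approximable, so is one of these. This proves the inequality.

Given an approximable problem $M$ at rank $r$, append a fully observed diagonal block of ones of order $s+1$, with observed zeros in the off-diagonal blocks. The new problem is approximable at rank $r+1$. Consider a fit to it with error $\delta\le1/2$. Some new row and some new column avoid the support of $S$. Together with the old rows and columns, they select a submatrix
\[
\begin{pmatrix}L_0&u\\ v^\top&\theta\end{pmatrix}
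\quad\text{of $L$, with}\quad \|u\|_\infty,\ \|v\|_\infty,\ |\theta-1|\le\delta .
\]
The Schur complement $L_0-uv^\top/\theta$ has rank at most $r$ and is entrywise within $\delta$ of $L_0$. Hence $E_{\rm old}(2\delta)\le E_{\rm new}(\delta)+\delta$.
\end{proof}

To hold the support of $S$ nearly in place, we fill the missing positions with values that a low-rank matrix can rarely match. We also repeat rows and columns, as in \cite[Section 2.1]{TTV}, which makes each constraint expensive to erase. We use Warren's theorem \cite[Theorem 3]{Warren}: $N\ge k$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4edN/k)^k$ sign vectors in $\{\pm1\}^N$.

\begin{lemma}\label{lem:force}
Let $r\in\{1,2\}$, $n=\lceil2\sqrt s\rceil$ and $T=\lfloor\sqrt s/6000\rfloor\ge1$. There is an $n\times n$ matrix $M$ in the closure of $\LS(r,s)$, with entries in $\{0,\dots,n^4\}$, that has the following property. Whenever $\rank L\le r$, $\|S\|_0\le s$ and $\|M-L-S\|_\infty\le\delta\le1/20$, a submatrix of $L$ $\delta$-fits $A_{T'}$ (if $r=1$) or $B_{T'}$ (if $r=2$) for some $T'\ge T/2$.
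\end{lemma}
\begin{proof}
Repeat every row and column of $A_T$ or $B_T$ one thousand times. The result has at most $\sqrt s$ rows and at most $\sqrt s$ columns. Pad it with zeros to size $n\times n$, and declare enough padding positions missing that the missing set $\Sigma$ has exactly $s$ elements. Obtain $M$ by filling $\Sigma$ with independent uniform elements of $\{1,\dots,n^4\}$. For every filling, $M$ lies in the closure of $\LS(r,s)$.

We claim that for some filling, every $L$ of rank at most two is within $1/20$ of $M$ at fewer than $13n$ positions of $\Sigma$. Write $L=UV^\top$ with $U,V\in\R^{n\times2}$, and consider the quadratic polynomials
\[
(UV^\top)_{ij}-h-\tfrac12,\qquad (i,j)\in\Sigma,\quad h=0,\dots,n^4 .
\]
There are at most $n^6$ of them, in $4n$ variables, so they realize at most $(2en^5)^{4n}\le n^{24n}$ sign vectors without zeros. At each position of $\Sigma$, such a sign vector determines which element of $\{1,\dots,n^4\}$, if any, is within $1/2$ of $L_{ij}$. A fixed sign vector agrees in this way with $M$ at $13n$ or more positions with probability at most $\binom{s}{13n}n^{-52n}\le n^{-26n}$. By the union bound, there is a filling for which no sign vector does so. An arbitrarily small perturbation of $(U,V)$ makes all the polynomials nonzero, so the claim follows.

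Fix this filling, and let $L,S$ be as in the statement. Then $S$ vanishes at fewer than $13n$ positions of $\Sigma$, so it has fewer than $13n$ nonzero entries outside $\Sigma$. Select one copy of each original row and column, independently and uniformly. Since $n\le3\sqrt s\le36000\,T$, the expected number of these nonzero entries in the selected submatrix is at most $13n/10^6\le T/2$. Fix a selection with at most $T/2$ of them, and delete the levels containing their rows. On the remaining observed entries $S$ vanishes, so $L$ is within $\delta$ of $M$ there.
\end{proof}

\begin{theorem}\label{thm:rpca}
With $T=\lfloor\sqrt s/6000\rfloor\ge1$,
\[
\kR(1,s)\ge T/2-1\qquad\text{and}\qquad\kR(2,s)\ge2^{T/2-1}.
\]
For the matrix of Lemma \ref{lem:force} with $r=2$, we have $E(1/20)\ge2^{2^{T/2}}$.
\end{theorem}
\begin{proof}
Combine Lemma \ref{lem:force} with \eqref{eq:stair} and \eqref{eq:ladder}.
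\end{proof}

\subsection{Upper bounds independent of the matrix size}

We use the degree bound for quantifier elimination of Basu, Pollack and Roy \cite[Theorem 1.3.1]{BPR} in the following form. Suppose that a subset of $\R^{k+2}$, $k\ge1$, is defined by a Boolean combination of sign conditions on real polynomials of degree at most $d$, where $d\ge2$. Then its projection to $\R^2$ is defined by such a combination with polynomials of degree at most $d^{Ck}$. This bound does not depend on the number of polynomials.

The task is thus to describe approximate completions with few variables, a strategy familiar from \cite{AGKM,RSW}. We separate the few rows that contain many missing entries, and express the others in a basis of maximal volume, also called a barycentric spanner \cite{AK}.

\begin{theorem}\label{thm:upper}
For all $r,s\ge1$,
\[
\kM(r,s)\le\min\big\{(r+1)^{Cr\sqrt s},\ (s+1)^{Cs}\big\}.
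\]
\end{theorem}
\begin{proof}
Fix an approximable problem $(M,\Omega)$ and a set $H$ of rows, to be chosen below. Given $L$ of rank at most $r$, choose among its rows outside $H$ a basis $I$ of their span that has maximal volume. By Cramer's rule, every row outside $H$ is a combination of the rows in $I$ with coefficients in $[-1,1]$. There are finitely many possibilities for $I$, so we may fix one that arises from $\delta$-fits with arbitrarily small $\delta$.

Let $u_a$, $a\in I$, be distinct standard basis vectors of $\R^r$. For $a\in I$ and $(a,j)\in\Omega$ put $Z_{aj}=M_{aj}$. Our variables are
\begin{equation}\label{eq:vars}
u_a\in\R^r\quad(a\in H),\qquad\qquad Z_{aj}\in\R\quad(a\in I,\ (a,j)\notin\Omega).
\end{equation}
Let $\mathcal F$ be the set of pairs $(\delta,R)$ with $\delta>0$ and $R\ge0$ for which these variables can be chosen so that the following two conditions hold.
\begin{enumerate}
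\item[(i)] For each column $j$ there is $v_j\in\R^r$ with
\[
\begin{aligned}
|u_a\cdot v_j-Z_{aj}|&\le\delta &&(a\in I),\\
|u_a\cdot v_j-M_{aj}|&\le\delta &&(a\in H,\ (a,j)\in\Omega),\\
|u_a\cdot v_j|&\le R &&(a\in H\cup I).
\end{aligned}
\]
\item[(ii)] For each row $i\notin H\cup I$ there is $\gamma_i\in[-1,1]^I$ with
\[
\Big|\sum_{a\in I}\gamma_{ia}Z_{aj}-M_{ij}\Big|\le(r+1)\delta\qquad((i,j)\in\Omega).
\]
\end{enumerate}

A $\delta$-fit $L$ with basis $I$ can be factored as $L_{aj}=u_a\cdot v_j$ with the prescribed $u_a$ for $a\in I$. Taking $Z_{aj}=L_{aj}$ at the missing positions shows that $(\delta,\|L\|_\infty)\in\mathcal F$. The conditions weaken as $\delta$ grows, so $R(\delta)=\inf\{R:(\delta,R)\in\mathcal F\}$ is finite for all $\delta>0$.

Conversely, let $(\delta,R)\in\mathcal F$. Put $L_{aj}=u_a\cdot v_j$ for $a\in H\cup I$, and $L_{ij}=\sum_{a\in I}\gamma_{ia}L_{aj}$ for the other rows. This matrix has rank at most $r$, entries at most $rR$ in absolute value, and error at most $(2r+1)\delta$ on $\Omega$. Hence
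\begin{equation}\label{eq:ER}
E\big((2r+1)\delta\big)\le r\,R(\delta).
\end{equation}

Each requirement in (i) or (ii) asks for the solvability of a separate linear system $G\xi\le h$ in at most $r$ unknowns. The entries of $(G\,|\,h)$ are affine functions of $\delta$, $R$ and the variables \eqref{eq:vars}. By Farkas' lemma, such a system is unsolvable exactly when some minimally dependent set of rows of $G$ has a dependency $\eta$ with positive coefficients and $\eta\cdot h<0$. Cramer's rule expresses $\eta$ and $\eta\cdot h$, up to a common factor, as signed minors of $(G\,|\,h)$. Solvability is therefore determined by the signs of these minors, which have degree at most $r+1$. This eliminates all the $v_j$ and $\gamma_i$.

If $H$ is the set of rows with more than $\sqrt s$ missing entries, then $|H|\le\sqrt s$ and \eqref{eq:vars} comprises at most $2r\sqrt s$ real variables. If $H$ is empty, it comprises at most $s$. In the latter case at most $s$ columns of each $G$ are nonconstant, so the minors also have degree at most $s+1$. With the better of the two choices, $\mathcal F$ is defined by finitely many nonzero polynomials of degree at most
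\[
D=\min\{(r+1)^{Cr\sqrt s},(s+1)^{Cs}\}.
\]

The point $(\delta,R(\delta))$ lies on the boundary of $\mathcal F$, so one of these polynomials vanishes there. Regard each of them as a polynomial in $R$. For small $\delta$ its coefficients are bounded, and its leading coefficient is at least a positive multiple of $\delta^D$ in absolute value. Cauchy's bound on roots gives $R(\delta)=O(\delta^{-D})$, and \eqref{eq:ER} gives $\kappa\le D$.
\end{proof}

At rank one the staircase is extremal.

\begin{theorem}\label{thm:one}
$\kM(1,s)$ is the largest integer $t$ with $t(t+1)/2\le s$.
\end{theorem}
\begin{proof}
The staircase $A_{t+1}$ gives the lower bound. For the upper bound, take an approximable problem. Rows and columns with no nonzero observed entry can be fitted by zero, and we discard them. The nonzero observed entries form a bipartite graph on the remaining rows and columns. Each of its connected components contains a row and a column.

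Take a sequence of fits $uv^\top$ with error tending to zero. For each component $a$ fix a row in it, and let $\lambda_a$ be the entry of $u$ in that row. Following paths in the graph shows that
\[
u_i/\lambda_a\to\bar u_i\ne0,\qquad\lambda_av_j\to\bar v_j\ne0
\]
for all rows $i$ and columns $j$ of component $a$. Every observed entry within a component therefore equals $\bar u_i\bar v_j$.

For $a\ne b$, draw an arc $a\to b$ if an entry in a row of $a$ and a column of $b$ is observed. That entry is zero, so $\lambda_a/\lambda_b\to0$. Hence there are no directed cycles. If a path leads from $a$ to $b$, then all entries in the rows of $b$ and the columns of $a$ are missing. A path with $\ell$ arcs thus accounts for at least $\ell(\ell+1)/2$ missing entries, and so $\ell\le t$.

Let $h(a)$ be the length of a longest path ending at $a$. On component $a$ set $u_i=\epsilon^{-h(a)}\bar u_i$ and $v_j=\epsilon^{h(a)}\bar v_j$. Then $uv^\top$ has error $O(\epsilon)$ and entries $O(\epsilon^{-t})$.
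\end{proof}

\subsection{Almost maximal exponents at large rank}

At rank $r$ we can place about $r/2$ ladders in separate coordinate planes and feed the last level of each into the first level of the next. On disjoint rows and columns this gives only about $\sqrt{rs}$ levels in total. To approach $r\sqrt s$, the ladders must share their rows, columns and missing entries, while each observed ladder entry involves a single plane. We arrange this with the convexity idea of Behrend \cite{Behrend}, as used to pack induced matchings in \cite{RS,AMS}.

Fix integers $D,T\ge1$ and $g\ge2$, and put
\[
J=g^D,\qquad K=TJ,\qquad N=Dg^{D+2}.
\]
List $\{0,\dots,g-1\}^D$ as $\omega_1,\dots,\omega_J$ so that consecutive points are at distance one, by traversing the grid back and forth. The points $\xi_j=(\omega_j,\|\omega_j\|_2^2)$ lie in the box
\[
\mathcal Z=\{0,\dots,g-1\}^D\times\{0,\dots,Dg^2-1\},\qquad|\mathcal Z|=N .
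\]
Take a copy of the band of $B_K$ for each $\zeta\in\mathcal Z$, and let $j(k)=\lceil k/T\rceil$. For $1<k<K$, give the rows and the columns of level $k$ in copy $\zeta$ the respective labels
\[
\big(\text{type},\ k\bmod2T,\ \zeta-\xi_{j(k)}\big)
\qquad\text{and}\qquad
\big(\text{type},\ k\bmod2T,\ \zeta+\xi_{j(k)}\big),
\]
where the type is the letter in \eqref{eq:level}. Merge rows with equal labels, and likewise columns. Levels $1$ and $K$ and the columns $x,y$ of each copy are not merged with anything. No two rows or columns of the same copy are merged, since $j(k)$ and $k\bmod2T$ determine $k$.

\begin{lemma}\label{lem:pack}
For each band entry of copy $\zeta$, no other copy contains both its row and its column.
\end{lemma}
\begin{proof}
The sum $\xi_j+\xi_{j'}$ determines $\omega_j+\omega_{j'}$ and, by the parallelogram law, $\|\omega_j-\omega_{j'}\|_2$. If this distance is zero, both points are determined. If it is one, the points differ in the unique odd coordinate of their sum, and are determined up to order.

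Suppose that the row and column of a band entry have levels $k,l$ in copy $\zeta$ and levels $k',l'$ in a different copy $\zeta'$. Both must be labelled, and subtracting labels gives
\[
\xi_{j(k)}+\xi_{j(l)}=\xi_{j(k')}+\xi_{j(l')}.
\]
Since $|j(k)-j(l)|\le1$, it follows that $j(k')\in\{j(k),j(l)\}$. As $k\equiv k'\pmod{2T}$, the numbers $j(k)$ and $j(k')$ have the same parity, so they are equal. The row labels now give $\zeta'=\zeta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:large}
There is a completion problem with at most $30\cdot2^DTN$ rows and at most as many columns that is approximable at rank $2N$ and has exponent at least $2^{(K-2)N}$.
\end{lemma}
\begin{proof}
\emph{Construction.} We describe the observed entries together with vectors in $\R^{2N}$ that fit them. Number the copies $1,\dots,N$. Copy $\pi$ uses the vectors \eqref{eq:model} in coordinates $2\pi-1$ and $2\pi$. The recursion $\lambda\mapsto\lambda^2/\epsilon$ starts at $1/\epsilon$ and runs through the levels of all copies in order. Let $\Lambda$ be its next value after the last level. A merged row or column receives the sum of its vectors. Its \emph{support} is the set of all coordinates of the copies containing it. The columns $x,y$ of the copies receive the standard basis vectors $e_t$, and we rename them $x_1,\dots,x_{2N}$. We observe the band of each copy.

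For $\pi<N$ let $t=2\pi-1$ and $t'=2\pi+1$, and let $\lambda$ be the last scale of copy $\pi$. Add a row $\ell_\pi=\lambda(e_t-e_{t'})$ and a column $m_\pi=e_t+e_{t'}$, both with support $\{t,t'\}$. With superscripts denoting copies, observe the values
\begin{equation}\label{eq:link}
(\ell_\pi,p_K^{\pi})=1,\qquad(\ell_\pi,m_\pi)=0,\qquad(\ell_\pi,p_1^{\pi+1})=0 .
\end{equation}
Call all rows and columns so far, except the $x_t$, \emph{ordinary}. For $t=1,\dots,2N$ add rows $f_t=e_t$ and $h_t=\Lambda e_t$, and a column $\bar x_t=e_t/\Lambda$. Observe the following entries.
\begin{enumerate}
\item[(F1)] The blocks $(f_t,x_{t'})_{t,t'}$ and $(h_t,\bar x_{t'})_{t,t'}$ are identity matrices, and $(h_t,x_{t'})=0$ for $t\ne t'$.
\item[(F2)] For each ordinary column $v$, $(f_t,v)=\lim_{\epsilon\to0}v_t\in\{0,1\}$ for all $t$, and $(h_t,v)=0$ for $t$ outside its support.
\item[(F3)] For each ordinary row $u$, $(u,\bar x_t)=0$ for all $t$, and $(u,x_t)=0$ for $t$ outside its support.
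\end{enumerate}
All other entries are missing. By Lemma \ref{lem:pack} no position is prescribed twice, and the inner products of our vectors $\epsilon$-fit the result. There are at most $5\cdot2T\cdot2^{D+1}N+15N\le30\cdot2^DTN$ rows, and the same bound holds for the columns.

\emph{Separating the planes.} Let $L$ of rank at most $2N$ be a $\delta$-fit with $\delta$ small. Implied constants may depend on the problem, but not on $L$ or $\delta$. By (F1), the columns $x_t$ are a basis of the column space and the rows $h_t$ are a basis of the row space. Put $\hat u_t=L(u,x_t)$, and let $\hat v$ be the coefficient vector of column $v$ in the basis $(x_t)$. Then $L(u,v)=\sum_t\hat u_t\hat v_t$.

Let $u$ and $v$ be ordinary, and put $\Lambda_t=L(h_t,x_t)$. By (F1) and (F2), $\hat v=\lim_{\epsilon\to0}v+O(\delta)$, so $\hat v$ is bounded. For $t$ outside the support of $u$, (F3) then gives $\hat u_t\hat v_t=O(\delta)$. For $t$ outside the support of $v$, the entry $(h_t,v)$ gives $\Lambda_t\hat v_t=O(\delta)$. By (F3), row $u$ has coefficients $O(\delta)$ in the basis $(h_t)$, so $\hat u_t=O(\delta)\Lambda_t+O(\delta^2)$. Hence again $\hat u_t\hat v_t=O(\delta)$. We conclude that
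\begin{equation}\label{eq:separate}
L(u,v)=\sum_{t\in\operatorname{supp}u\,\cap\,\operatorname{supp}v}\hat u_t\hat v_t+O(\delta).
\end{equation}
By \eqref{eq:separate} and Lemma \ref{lem:pack}, the matrix with entries $\hat u_{2\pi-1}\hat v_{2\pi-1}+\hat u_{2\pi}\hat v_{2\pi}$ fits the band of copy $\pi$ with error $O(\delta)$. It has rank at most two, so Lemma \ref{lem:square} applies. For $\alpha_k^\pi=|L(a_k^\pi,x_{2\pi-1})|$ it yields
\begin{equation}\label{eq:copy}
1/\alpha_1^\pi=O(\delta),\qquad\alpha_K^\pi\ge(\alpha_1^\pi)^{2^{K-2}} .
\end{equation}

\emph{Linking the copies.} In that rank-two matrix, the entries $(a_k,p_k)$ and $(a_k,y)$ show that coordinate $2\pi-1$ of $\hat p_k^\pi$ has absolute value $(1+O(\delta))/\alpha_k^\pi$. Now apply \eqref{eq:separate} to the three entries \eqref{eq:link}, with $\ell=\ell_\pi$, $t=2\pi-1$ and $t'=2\pi+1$. For small $\delta$ they give in turn
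\[
|\hat\ell_t|=(1+O(\delta))\,\alpha_K^\pi,\qquad
|\hat\ell_{t'}|\ge\tfrac12\alpha_K^\pi,\qquad
|\hat\ell_{t'}|=O(\delta)\,\alpha_1^{\pi+1}.
\]
Thus $\alpha_1^{\pi+1}\ge\alpha_K^\pi$. With \eqref{eq:copy} we obtain $\|L\|_\infty\ge\alpha_K^N\ge(\alpha_1^1)^{2^{(K-2)N}}$, which proves the bound on the exponent.
\end{proof}

\begin{theorem}\label{thm:large}
For $r\ge2$, $s\ge s_0$ and $\rho=\min(r,\sqrt s)$, we have $\log\kM(r,s)\ge2^{-C\sqrt{\log\rho}}\rho\sqrt s$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:compare} we may assume that $r\le\sqrt s$. For $r$ below any fixed constant, the claim follows from that lemma and \eqref{eq:ladder}, since $B_T$ has at most $30T^2$ entries.

For large $r$ put $D=\lceil\sqrt{\log r}\rceil$ and $T=\lfloor\sqrt s/r\rfloor$, and let $g$ be the largest integer with $30\cdot2^DDg^{D+2}\le r$. Then $2\le g\le2^D$. Maximality of $g$ and $g+1\le2g$ give $r<120\cdot4^DN$. Hence $N$ and $J=N/(Dg^2)$ are both at least $r\,2^{-O(D)}$. The problem in Lemma \ref{lem:large} has rank $2N\le r$ and at most $(rT)^2\le s$ entries. The logarithm of its exponent is at least
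\[
(K-2)N\ge TJN/2\ge r\sqrt s\;2^{-O(D)}.\qedhere
\]
\end{proof}

The conditions (F1)--(F3) have not been made resistant to erasures, so the argument of Lemma \ref{lem:force} does not apply to this construction. For Robust PCA with growing rank we therefore have only the bounds of Theorems \ref{thm:fixed} and \ref{thm:upper}.

\begin{conjecture}\label{conj}
The lower bound in Theorem \ref{thm:all} also holds for $\kR(r,s)$.
\end{conjecture}

\section{Consequences for Robust PCA and matrix completion algorithms}\label{sec:alg}

Small ladders already exceed the range of ordinary arithmetic. The $50\times42$ matrix $B_{10}$ can be fitted arbitrarily well at rank two. By \eqref{eq:ladder}, however, every rank-two matrix within $0.05$ of its observed entries has an entry above $6^{512}>10^{398}$, which overflows double precision.

Exact arithmetic does not help methods that take bounded steps. Start from $L^0=S^0=0$. Let $L^{t+1}$ be a best rank-$r$ approximation of $M-S^t$, and let $S^{t+1}$ be a best $s$-sparse approximation of $M-L^{t+1}$, both in the Frobenius norm. This is the basic form of GoDec \cite{ZT}. For completion, fill $M$ with zeros and require $S^{t+1}$ to be supported on $\Omega^c$, which gives iterative hard thresholding with unit step size.

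\begin{corollary}
On the problems of Theorem \ref{thm:constant}(a) and (b), these methods cannot reach the stated accuracy in fewer than $2^{2^{T/2}}/(2\sqrt{10T})$ and $2^{2^{cn}}/(2n^5)$ iterations, respectively.
\end{corollary}
\begin{proof}
The residual never increases, so
\[
\|L^{t+1}-L^t\|_F\le\|M-S^t-L^{t+1}\|_F+\|M-S^t-L^t\|_F\le2\|M\|_F .
\]
Hence $\|L^t\|_\infty\le2t\|M\|_F$. We have $\|M\|_F=\sqrt{10T}$ in case (a) and $\|M\|_F\le n^5$ in case (b).
\end{proof}

The upper bounds, in turn, give a rate of convergence when a norm constraint is imposed and then relaxed. Let $\kappa(r,s)$ denote $\kR(r,s)$ or $\kM(r,s)$, as appropriate.

\begin{corollary}\label{cor:reg}
Let $M$ be arbitrary and let $\kappa'>\kappa(r,s)$. Under the constraint $\|L\|_\infty\le R$, the optimal value in \eqref{eq:problems} exceeds the unconstrained infimum by $O(R^{-1/\kappa'})$ as $R\to\infty$, with a constant depending on the problem. For $0<\kappa'<\kappa(r,s)$ this fails for some problem.
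\end{corollary}
\begin{proof}
Let $M^*$ be a point nearest to the data in the closure of the feasible set, restricted to $\Omega$ in the case of completion. The problem with data $M^*$ is approximable, so it has $E(\delta)\le\delta^{-\kappa'}$ for small $\delta$. Take $\delta=R^{-1/\kappa'}$ and use the triangle inequality. The last claim follows from the definition of $\kappa(r,s)$.
\end{proof}

\section{Conclusion}

The worst divergence exponent in Robust PCA and matrix completion is bounded in terms of the rank and the number of corrupted or missing entries alone. It is of order $\sqrt s$ at rank one and exponential in $\sqrt s$ at every fixed higher rank. A norm bound makes either problem solvable, but from rank two on it may have to be doubly exponential before the solution fits the data even roughly.

These are worst-case statements, and they leave open which exponents occur for random sampling patterns. Also open are the dependence on growing rank for Robust PCA (Conjecture \ref{conj}) and the factor $\rho^{o(1)}$ in Theorem \ref{thm:all}. The loss in our lower bound comes from a Ruzsa--Szemer\'edi type packing, and we do not know whether any such loss is necessary.

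\end{document}
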